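# Estimating hybrid frequency moments by random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ integer matrix given by a stream of increments and decrements, and let $M$ be a known bound on $\sum_{i,j}|A_{i,j}|$. We give an elementary proof of the two space bounds of Ganguly, Bansal and Dube for estimating $F_{p,q}(A)=\sum_j(\sum_i|A_{i,j}|^p)^q$ with relative error $\epsilon$ and constant success probability. For $p\in[0,2]$ and $q\in[0,1]$ we use $O(\epsilon^{-3}\log(M/\epsilon)\log n)$ bits. For $p\in[0,2]$, fixed $q\in(1,2]$ and $M=n^{O(1)}$ we use $O(n^{1-1/q}\epsilon^{-3}\log^3n)$ bits. The sketches are random walks modulo an integer, and both exponents come from the binomial series. Neither stable distributions nor heavy hitters are needed. The results concern space; the time per update is polynomial in $nM/\epsilon$.

## 1 Introduction

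Many statistics of a data stream aggregate twice. A router may count the distinct sources that contact each destination, and then add the squares of these counts to see whether traffic is converging on a few targets. Such statistics are *hybrid frequency moments*. For an $n\times n$ integer matrix $A$ with columns $A_1,\dots,A_n$, put

$$F_p(A_j)=\sum_{i=1}^n|A_{i,j}|^p,\qquad F_{p,q}(A)=\sum_{j=1}^nF_p(A_j)^q,$$

where $0^0=0$. The router's statistic is $F_{0,2}$.

*Data Stream Model.* The matrix starts at zero, and a record $(i,j,\Delta)$ with $\Delta\in\mathbb Z$ adds $\Delta$ to $A_{i,j}$. The algorithm reads the records once. It knows $n\ge2$, the digits of $p$ and $q$, and a bound $M\ge2$ on $F_{1,1}(A)$ for the final matrix. Space is counted in bits and includes random seeds and working memory. An $\epsilon$-approximation is an estimate with relative error at most $\epsilon$.

*Prior work.* Cormode and Muthukrishnan [2] introduced the problem. Ganguly, Bansal and Dube [3] give two general space bounds:

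- $O(\epsilon^{-4}\log(1/\epsilon)\log M\log n)$ for $p\in[0,2]$ and $q\in[0,1]$, with an absolute constant and success probability $3/4$.
- $O(n^{1-1/q}\epsilon^{-3}\log^2n\log(n/\epsilon))$ for each $p\in(0,2]$ and $q\in(1,2]$, with success probability $7/8$. This bound does not mention $M$, and we read it with the usual convention $M=n^{O(1)}$.

Their first proof combines two families of stable variables and two nested estimators, with separate arguments for $p=0$, $q=0$ and $q=1$. Their second places hash tables of stable sketches inside a hierarchical sampling scheme.

Jayram and Woodruff [5] treat further exponents. Andoni, Krauthgamer and Onak [1] replace hierarchical sampling by precision sampling for all $p,q>0$; they still need a heavy-hitter table with a norm sketch in each cell. For $q\le1$, Pettie and Wang [9] place the sketch of [3] in a general theory based on the Lévy–Khintchine theorem. They obtain the better dependence $\epsilon^{-2}$, using real-valued processes and a random oracle. Closest to our counters are those of Wang [11], who estimates entrywise sums by reading signed Poisson samples through a cosine at geometrically spaced rates.

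*Contributions.* We prove both bounds of [3], the first with a better dependence on $\epsilon$. The idea is to read

$$F_{p,q}(A)=\sum_j\Big(\sum_i(A_{i,j}^2)^{p/2}\Big)^q$$

as a program for a random walk. A signed step gives the square, a uniformly chosen index gives a sum, and a random number of repetitions gives a power. For $q\le1$ this is the whole sketch, including the endpoint values of $p$ and $q$. For $q>1$ we add a vote among counters and one tail estimate. No column moment is ever estimated. Beyond textbook facts, we import only Nisan's generator, which [3] also uses.

Several ingredients are borrowed. The repetition count has Sibuya's distribution [10], and the same stopping rule turns an $x$-coin into an $x^\alpha$-coin in Mendo's Bernoulli factory [7]. Nesting it is a discrete counterpart of the product of stable variables in [3]. Cosine estimators and pairwise independent repetitions appear in Kane, Nelson and Woodruff [6]. The heavy-tailed weights of Section 5 follow [1].

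The simplicity has a cost in time. An update replays the walks, which takes $(nM/\epsilon)^{O(1)}$ operations and is much slower than updating a stable sketch. The two theorems of [3] assert no time bound.

## 2 Review: Nisan's generator

**Fact** (Nisan [8]). *Let $R\ge2$ and $S\ge\log R$. There is a generator, computable in space $O(S\log R)$, that maps a seed of $O(S\log R)$ bits to $R$ blocks of $S$ bits and has the following property. Suppose a program reads the blocks once, in order, and keeps at most $S$ bits between blocks. Then its acceptance probabilities on generated and on uniform blocks differ by at most $2^{-S}$. The program may have arbitrary data hard-wired.*

## 3 Preliminaries

Write $F=F_{p,q}(A)$. If $A\ne0$, then $1\le F\le B:=n^3M^{pq}$. We write $x\approx y$ for $x=(1\pm O(\epsilon))y$, with an absolute implied constant. By rescaling $\epsilon$, we may assume that it is below a small absolute constant and seek an estimate $\approx F$.

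Let $P=2^b$ be the least power of two that is at least $(nM/\epsilon)^{20}$, and let $D=P^4$. Pad $A$ with zeros to size $P\times P$.

*Walks.* The operation Step$(i,j)$ adds $\pm A_{i,j}$, with a fresh fair sign, to a counter modulo $P$. A *walk* is a random sequence of steps whose positions do not depend on $A$ or on the signs. Its total $Z$ is linear in $A$. Its *response* is

$$\psi=1-\mathbb E\cos(2\pi Z/P).$$

Since $Z$ is symmetric, $1-\psi=\mathbb E\exp(2\pi\sqrt{-1}\,Z/P)$. Three rules follow.

- Choosing a walk at random averages the responses.
- Concatenating independent walks multiplies the numbers $1-\psi$.
- The *coin* of a counter, tossed with heads probability $\sin^2(\pi Z/P)$, shows heads with overall probability $\psi/2$.

*Powers.* For $\alpha\in[0,1]$, run rounds $k=1,2,\dots$, stopping at round $k$ with probability $\alpha/k$, and at round $D$ in any case. Let $N_\alpha$ be the last round. By the first two rules, repeating a walk of response $x$ independently $N_\alpha$ times gives response

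$$f_\alpha(x)=1-\mathbb E(1-x)^{N_\alpha}.$$

Clearly $f_\alpha(0)=0$, and $x\le f_\alpha(x)\le1$ on $[0,1]$.

**Lemma 1.** *If $\alpha\in[0,1]$ and $P^{-3}\le x\le1$, then $f_\alpha(x)\approx x^\alpha$.*

*Proof.* Put $z=1-x$ and $g_k=\prod_{l=1}^k(1-\alpha/l)$. For $0\le k<D$ we have $\Pr[N_\alpha>k]=g_k$, so

$$f_\alpha(x)=x\,\mathbb E\big(1+z+\dots+z^{N_\alpha-1}\big)=x\sum_{k<D}g_kz^k.$$

The full series $\sum_{k\ge0}g_kz^k$ is the binomial series of $(1-z)^{\alpha-1}=x^{\alpha-1}$. As $g_k$ is nonincreasing, the omitted terms form at most a fraction $z^D\le e^{-P}\le\epsilon$ of it. ∎

*Tests.* A *test* with $r$ counters runs a walk on each counter, tosses the $r$ coins, and accepts if at least $r/4$ show heads. The walks may share random choices. We require a test to run in $O(rb)$ bits and to make at most $R=P^{O(1)}$ random choices. Each choice must be obtainable from $O(b)$ fair bits with total variation error at most $1/(2RP)$. For the tests in Figures 1 and 2 this follows by rounding the probabilities.

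A *scale* is a number $t\in[P^{-1/2},1]$. Note that $\epsilon t\ge1/P$.

**Lemma 2.** *Let $P^{-1/4}\le\rho\le1$. Suppose that for each scale $t$ we have a test with $r$ counters that accepts with probability $\approx tF$ whenever $tF\le\rho$. Then a streaming algorithm using $O(rb^2/(\rho\epsilon^2))$ bits returns an estimate $\approx F$ with probability at least $7/8$.*

*Proof.* Use the values $t=\rho2^{-l}$ for $0\le l\le\lceil\log_2B\rceil$. They are scales because $2B\le P^{1/4}$. At each, run $m=\lceil32/(\rho\epsilon^2)\rceil$ pairwise independent copies of the test, and let $\phi_t$ be the fraction that accept. Return $\phi_t/t$ for the smallest $t$ with $\phi_t>\rho/4$, or $0$ if there is none. If $A=0$, no test accepts and the answer is exact. Assume $A\ne0$.

Call a value $t$ in our list *low* if $tF\le\rho$. For low $t$ we have $\operatorname{Var}\phi_t\le2tF/m$, and these bounds sum to at most $4\rho/m$. By Chebyshev's inequality, with probability at least $7/8$ every low $\phi_t$ is within $\epsilon\rho$ of its mean. Then

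$$\phi_t=tF\pm O(\epsilon\rho)\quad\text{for all low }t.$$

The largest low value has $tF>\rho/2$, hence $\phi_t>\rho/4$. The selected $t$ is therefore low, and $\phi_t>\rho/4$ gives $\phi_t/t\approx F$.

To implement this, observe that for fixed $A$ a test is a program of the kind in Section 2, with $S=O(rb)$. Running it from a seed of $O(rb\log R)$ bits changes its acceptance probability by at most $1/P\le\epsilon tF$, so the analysis still applies. Give copy $v$ the seed $s_0+vs_1$, where $s_0,s_1$ are independent uniform elements of a binary field of the seed length. These seeds are pairwise independent, and all scales can share them.

On a record $(i,j,\Delta)$, replay each test from its seed and add to each counter $\Delta$ times its coefficient of $A_{i,j}$. Coins are tossed only at the end. With $\ell$ scales, the space is

$$O\Big(\frac{\ell\,rb}{\rho\epsilon^2}+rb\log R\Big).\tag{1}$$

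Both $\ell$ and $\log R$ are $O(b)$. ∎

## 4 Nested walks for estimating $F_{p,q}$, $p\in[0,2]$, $q\in[0,1]$

Put $c=2\pi^2/P^2$ and $a=c^{p/2}/P$, so that $P^{-3}\le a\le1$. Figure 1 defines a test with one counter. Every call makes fresh random choices.

> **Column**$(j)$: choose $i$ uniformly from $\{1,\dots,P\}$ and call Step$(i,j)$ $N_{p/2}$ times.
>
> **Matrix**: choose $j$ uniformly from $\{1,\dots,P\}$ and call Column$(j)$ $N_q$ times.
>
> **Nested**$(t)$: call Matrix $T=\lceil2tP/a^q\rceil$ times and accept if the coin shows heads.

**Fig. 1.** The test for $q\le1$.

### 4.1 Analysis

**Lemma 3.** *The response $\psi_j$ of Column$(j)$ satisfies*

$$\psi_j\approx aF_p(A_j),\qquad\text{and}\qquad P^{-3}\le\psi_j\le n/P\ \text{ if }A_j\ne0.\tag{2}$$

*For $q\in[0,1]$ and every scale $t$ with $tF\le2\epsilon$, Nested$(t)$ accepts with probability $\approx tF$.*

*Proof.* Step$(i,j)$ has response $1-\cos(2\pi A_{i,j}/P)\approx cA_{i,j}^2$. This lies in $[P^{-2},1]$ unless $A_{i,j}=0$. By Lemma 1, $N_{p/2}$ repetitions have response $\approx c^{p/2}|A_{i,j}|^p$, which also lies in $[P^{-2},1]$ unless $A_{i,j}=0$. Averaging over $i$ gives (2).

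By Lemma 1 again, Matrix has response

$$\psi=\frac1P\sum_jf_q(\psi_j)\approx\frac{a^qF}{P}.$$

Since $tP\ge1/\epsilon$, the rounding in $T$ is harmless, and $T\psi\approx2tF=O(\epsilon)$. The acceptance probability is $\frac12(1-(1-\psi)^T)\approx T\psi/2\approx tF$. ∎

Lemma 2 with $r=1$ and $\rho=\epsilon$ now gives space $O(\epsilon^{-3}\log^2(nM/\epsilon))$. In the usual regime $\log M=\Theta(\log n)$, this proves the first bound of [3].

### 4.2 Boundary cases

No value of $p$ or $q$ needs separate treatment. This subsection serves only to obtain the product $\log M\log n$ when $M$ is very small or very large compared with $n$. We reduce $b$, $\ell$ and $R$ in (1), in turn.

*Reducing the dimension.* If $n>16M^2$, hash the row and column indices pairwise independently into a range of size between $8M^2$ and $16M^2$. This costs $O(\log n)$ bits. At most $M$ rows and $M$ columns are nonzero. With probability at least $7/8$, no two of these rows and no two of these columns collide, and then $F$ is unchanged. So we may assume $n\le16M^2$ and $b=O(\log(M/\epsilon))$.

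*Reducing the scales.* If $pq=0$, then already $\ell=O(\log n)$. Otherwise keep the same list of scales, but build the tests with $2M^2/\epsilon$ in place of $M$. This changes $b$ by a constant factor.

Only $O(\log n)$ of the scales are below $\epsilon M^{-pq}$. All the others can be read from counters kept at the single scale $t_*=\epsilon(\epsilon/M)^{pq}$. Indeed, for $\epsilon M^{-pq}\le t\le\epsilon$, put

$$\kappa=\big\lceil(t/t_*)^{1/(pq)}\big\rceil\in[1/\epsilon,\,2M/\epsilon].$$

Multiplying a counter by $\kappa$ at query time gives the counter for $\kappa A$, and $t_*F_{p,q}(\kappa A)=t_*\kappa^{pq}F\approx tF$. By Lemma 3, this serves as the test at scale $t$. The proof of Lemma 2 used no independence between scales, so we may take $\ell=O(\log n)$.

*Reducing random bits.* Steps commute, so we may generate them in sorted order. For $j=1,\dots,n$, draw how many of the remaining calls of Matrix choose $j$; each does so with probability $1/(P-j+1)$. Then draw how many calls of Column$(j)$ they make in total. Within column $j$, draw in the same way for $i=1,\dots,n$ how many calls choose $i$ and how many steps they make. Finally draw the sum of the signs of these steps. The counter has the same distribution as before, and $R=O(n^2)$.

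Each draw is a sum of $k\le P^{O(1)}$ independent copies of an explicit integer variable $X$ with $|X|\le D$. For an integer $Q=P^{O(1)}$ exceeding $2kD$, the sum takes a value $v\in[-kD,kD]$ with probability

$$\frac1Q\sum_{\omega^Q=1}\omega^{-v}\,(\mathbb E\,\omega^X)^k.$$

Arithmetic on $O(b)$ bits evaluates this to any prescribed accuracy $P^{-O(1)}$. Inverting the distribution function thus makes the draw from $O(b)$ fair bits in $O(b)$ space, as a test requires.

Substituting in (1), and allowing failure probability $1/8$ for the hashing, we obtain the first theorem.

**Theorem 1.** *Let $p\in[0,2]$, $q\in[0,1]$ and $0<\epsilon\le1/8$. There is a one-pass algorithm that, for $F_{1,1}(A)\le M$, returns an $\epsilon$-approximation to $F_{p,q}(A)$ with probability at least $3/4$ using*

$$O\big(\epsilon^{-3}\log(M/\epsilon)\log n\big)$$

*bits. The implied constant is absolute.* ∎

## 5 Weighted walks for estimating $F_{p,q}$, $p\in[0,2]$, $q\in(1,2]$

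For $q>1$ we repeat Column$(j)$ a number of times whose tail decays with exponent $q$. A vote among counters then detects the rare event that some column has a large weighted moment.

### 5.1 The Vote test

Put

$$L=\min\Big\{\frac q{q-1},\,1+\ln D\Big\},\qquad\delta=\frac{\epsilon}{Ln^{1-1/q}},\qquad r=32(b+1).$$

> **Vote**$(\lambda)$: for $j=1,\dots,n$,
>
> 1. draw $w_j\in\{0,\dots,D\}$ with $\Pr[w_j\ge k]=\min(\delta,\lambda k^{-q})$ for $1\le k\le D$;
> 2. on each of the $r$ counters, independently call Column$(j)$ $w_j$ times.
>
> Accept if at least $r/4$ of the coins show heads.

**Fig. 2.** The test for $q>1$.

From now on $j$ ranges over the nonzero columns. Let $x_j=-\ln(1-\psi_j)$. By (2), $x_j\approx aF_p(A_j)$ and $P^{-3}\le x_j\le\epsilon$. Put

$$y_j=w_jx_j,\qquad Y=\sum_jy_j,\qquad\sigma=\lambda\sum_jx_j^q\approx\lambda a^qF.$$

Given the weights, the $r$ coins are independent, each with heads probability $(1-e^{-Y})/2$. We therefore need the tail of $Y$.

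**Lemma 4.** *If $\sigma\le\delta/16$, then $\Pr[Y>s]\approx\sigma s^{-q}$, uniformly for $s\in[1/4,2]$.*

*Proof.* The definition of $w_j$ gives

$$\Pr[y_j>v]\le\lambda x_j^qv^{-q}\qquad(v>0).\tag{3}$$

Also

$$\mathbb Ew_j=\sum_{k=1}^D\min(\delta,\lambda k^{-q})\le L\lambda^{1/q}\delta^{1-1/q}.$$

Here the factor $q/(q-1)$ comes from comparing the sum with the integral over $(0,\infty)$. The factor $1+\ln D$ comes from bounding each term by $\lambda^{1/q}\delta^{1-1/q}/k$. Hölder's inequality now gives

$$\mathbb EY\le Ln^{1-1/q}\sigma^{1/q}\delta^{1-1/q}\le\epsilon.\tag{4}$$

For the lower bound, note that $y_j>s$ means $w_j\ge k:=\lfloor s/x_j\rfloor+1$. Here $k\approx s/x_j$, $k\le D$ and $\lambda k^{-q}\le16\sigma\le\delta$. Hence $H:=\sum_j\Pr[y_j>s]\approx\sigma s^{-q}\le\epsilon$. By independence,

$$\Pr[Y>s]\ge1-e^{-H}\approx\sigma s^{-q}.$$

For the upper bound, put $h=s/3$, $y_j'=y_j\mathbf 1[y_j\le h]$ and $Y'=\sum_jy_j'$. If $Y>s$, then either some $y_j$ exceeds $\max(h,\,s-(Y-y_j))$, or $Y'>3h$.

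Since $Y-y_j$ is independent of $y_j$, (3) bounds the probability of the first event by

$$\sum_j\lambda x_j^q\;\mathbb E\big[\max(h,\,s-(Y-y_j))^{-q}\big]\le\sigma\big(s^{-q}+O(\epsilon)\big).$$

The last step uses (4) and the fact that $v\mapsto\max(h,s-v)^{-q}$ is Lipschitz with an absolute constant.

For the second event, split at a first passage, as in Hoffmann-Jørgensen's inequality [4]. When the partial sums of $Y'$ first exceed $h$, they are at most $2h$. The later terms are independent of the earlier ones and must add up to more than $h$. Thus $\Pr[Y'>3h]\le\Pr[Y'>h]^2$.

As $\mathbb EY'\le\epsilon\le h/2$, Chebyshev's inequality gives $\Pr[Y'>h]\le4h^{-2}\sum_j\mathbb E(y_j')^2$. By Cauchy–Schwarz, (3) and (4),

$$\Big(\sum_j\mathbb E(y_j')^2\Big)^2\le\mathbb EY'\cdot\sum_j\mathbb E(y_j')^3\le\epsilon\int_0^h3\sigma v^{2-q}\,dv\le3\epsilon\sigma.$$

So the second event has probability $O(\epsilon\sigma)$. Since $s^{-q}\ge1/4$, the lemma follows. ∎

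### 5.2 Estimating $F_{p,q}$

The vote compares $Y$ with a random threshold. Let $U$ be the $(r/4)$-th smallest of $r$ independent uniform variables on $[0,1]$, taken independent of $Y$. Put $\tau=-\ln(1-2U)$, with $\tau=\infty$ if $U\ge1/2$. Realizing the coins by these uniform variables shows that Vote accepts with probability $\Pr[Y>\tau]$.

By Hoeffding's inequality, $U\in[1/8,3/8]$, and hence $\tau\in[1/4,2]$, except with probability $2e^{-r/32}\le1/P$. Therefore

$$\gamma:=\mathbb E\big[\tau^{-q}\,\mathbf 1[1/4\le\tau\le2]\big]\ge1/8.$$

The number $\gamma$ depends only on $r$ and $q$. A Riemann sum against the beta density of $U$ computes it to relative error $\epsilon$ in $O(b)$ bits, and this accuracy suffices below. The threshold need not be sharp, because its whole effect is the known factor $\gamma$.

**Lemma 5.** *For every scale $t$ with $tF\le\delta/256$, Vote$(t/(\gamma a^q))$ accepts with probability $\approx tF$.*

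*Proof.* If $A=0$, the test never accepts. Otherwise $\sigma\approx tF/\gamma$, so $\sigma\le16tF\le\delta/16$. Condition on $\tau$. By Lemma 4, the values $\tau\in[1/4,2]$ contribute $\approx\gamma\sigma\approx tF$ to $\Pr[Y>\tau]$. The other values contribute at most $1/P\le\epsilon tF$. ∎

Apply Lemma 2 with $\rho=\delta/256$. This is at least $P^{-1/4}$, since $\epsilon/n\ge P^{-1/20}$ and $256L\le P^{1/5}$ for small $\epsilon$. The space is $O(Ln^{1-1/q}\epsilon^{-3}b^3)$ bits.

Suppose now that $M=n^{O(1)}$. If $\epsilon\ge1/n$, then $b=O(\log n)$. If $\epsilon<1/n$, storing every entry modulo $2\lceil M\rceil+1$ takes only $O(\epsilon^{-2}\log n)$ bits. This proves the second theorem.

**Theorem 2.** *Let $p\in[0,2]$, $q\in(1,2]$ and $0<\epsilon<1$. There is a one-pass algorithm that, for $F_{1,1}(A)\le M$, returns an $\epsilon$-approximation to $F_{p,q}(A)$ with probability at least $7/8$ using*

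$$O\Big(\min\Big\{\frac1{q-1},\,\log\frac{nM}{\epsilon}\Big\}\cdot\frac{n^{1-1/q}}{\epsilon^3}\,\log^3\frac{nM}\epsilon\Big)$$

*bits, with an absolute implied constant. For fixed $q$ and $M=n^{O(1)}$, $O(n^{1-1/q}\epsilon^{-3}\log^3n)$ bits suffice.* ∎

If space is counted in words of $O(\log n)$ bits, the last bound also holds uniformly in $q$.

*Lower Bounds.* As noted in [3], the exponent $1-1/q$ cannot be improved for $p\in\{0,1\}$, by a result of Jayram and Woodruff [5]. We make no claim of optimality for the powers of $\epsilon$ or the logarithms.
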